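# Eigenvalue-Free Least Squares Bounds for Reversible and Non-Reversible Markov Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed design, the in-sample error of least squares does not depend on the scale or conditioning of the features. When the features come from a Markov chain and the noise depends on the next state, as in temporal-difference learning, the standard bounds involve the smallest eigenvalue of the Gram matrix. Lazaric, Ghavamzadeh and Munos asked whether this eigenvalue can be removed. For general adapted features, removing it is now known to be impossible in dimension two and higher. We show that it is possible for every stationary reversible chain. In each fixed dimension, the unregularized self-normalized statistic is polylogarithmic in the sample size, with no assumption on the features and no dependence on mixing. For stationary chains that are not reversible, we show that the worst case is linear in the mixing time, up to logarithmic factors.

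## I. Introduction

In regression with a Markov design [1], a learner observes a trajectory $X_1,\dots,X_n$ of a Markov chain, features $x_t=\psi(X_t)\in\mathbb R^d$, and responses corrupted by noise $\varepsilon_t$ of scale $\sigma$. The noise is centered given the past, but it may depend on $X_{t+1}$, and hence on all later features. The standard example is policy evaluation, where $\varepsilon_t$ is a temporal difference. Another is the estimation of a transfer operator, where a function of $X_{t+1}$ is regressed on a dictionary of functions of $X_t$. Such chains are often reversible and slow to mix.

The squared estimation error of least squares on the sample is $Q_n/n$, where
$$Q_n=S_n^\top V_n^\dagger S_n,\qquad S_n=\sum_{t=1}^n\varepsilon_tx_t,\qquad V_n=\sum_{t=1}^nx_tx_t^\top .$$
For a fixed design, $Q_n=O(\sigma^2(d+\log(1/\delta)))$ with probability $1-\delta$, whatever the features are. For a Markov design, the bound in [1] is $O(\sigma^2B^2d\log(2d/\delta)/\nu_n)$. Here $B$ bounds the features and $\nu_n$ is the smallest positive eigenvalue of $V_n/n$. Whether $\nu_n$ can be removed is posed there as an open question.

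Self-normalized inequalities [2], [3] reduce the dependence to $\log(B^2/\nu_n)$, but no function of $n$ and $d$ bounds this quantity. Recently, Chen, Qian, Rakhlin and Zhivotovskiy [4] proved that, for arbitrary adapted features, a nontrivial scale-invariant bound on $Q_n$ exists only when $d=1$. We answer the question for stationary chains in every fixed dimension, up to logarithmic factors.

1. **Reversible Designs:** For every stationary reversible chain and every feature map, $Q_n\le\sigma^2(\log(8dn/\delta))^{O(d^2)}$ with probability $1-\delta$. The bound contains no eigenvalue, moment, mixing time or spectral gap. It gives an eigenvalue-free guarantee for Least-Squares Temporal Difference (LSTD) learning.

2. **Non-Reversible Designs:** For a stationary chain with mixing time $\tau$, we have $Q_n=O(\sigma^2\tau d^2\log^3(8dn/\delta))$. The factor $\tau$ is necessary already for $d=2$.

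**Related Work:** Logarithmic dependence on the spectrum of $V_n$ goes back to Lai and Wei [5]. Bounds with little or no dependence on mixing are obtained in [6] under a small-ball condition and in [7] under hypercontractivity. Both conditions restrict the features.

The closest work is [4]. It gives an $O(\log n)$ bound for $d=1$ and settles the question of [8] on doubly uniform regret in online regression. For $d>1$, it treats features whose conditional laws have bounded density with respect to one fixed measure. A walk on a sparse graph with distinct features satisfies this only with a constant that grows with the graph. The use of reversibility as a substitute for mixing in learning is due to Aldous and Vazirani [9], who study classification.

**Our Contributions:** We show that any linear function which is bounded along the whole trajectory is close to a sum of polylogarithmically many one-parameter pieces. Each piece can be selected, before it is observed, from a short list. The main new step is to show that these lists rarely fail. If they failed often, two independent continuations from one state would often disagree. Reversibility joins the two continuations into a single stationary path, on which we can count the disagreements.

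Several tools are borrowed. We use the stochastic sequential covers of [10]. Our Proposition 3 is an operator form of the splitting of a walk at its maximum, as used for points of increase in [11]. The non-reversible upper bound uses barycentric spanners [12] and backwards analysis [13]. The lower bound is a binary search, and it is a stationary counterpart of the impossibility result in [4].

## II. Problem Formulation & Preliminaries

Let $(X_t)$ be a stationary Markov chain on a measurable space, with kernel $P$ and invariant law $\pi$. The chain is *reversible* if $(X_1,X_2)$ and $(X_2,X_1)$ have the same law. Every finite path then has the same law as its reversal. The *mixing time* is the least $\tau\ge1$ with $\sup_v\|P^\tau(v,\cdot)-\pi\|_{TV}\le1/4$. We write $\mathbb P_v$ for the law of the chain started at $v$.

The feature map $\psi$ is any measurable map into $\mathbb R^d$. There is a filtration $(\mathcal F_t)$ such that $X_t$ is $\mathcal F_t$-measurable, $\varepsilon_t$ is $\mathcal F_{t+1}$-measurable, and
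$$\mathbb E[e^{\theta\varepsilon_t}\mid\mathcal F_t]\le e^{\theta^2\sigma^2/2}\qquad\text{for all }\theta\in\mathbb R.\tag{1}$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(w\cdot x_t)_{t\le n}:w\in\mathbb R^d\}$. Then
$$Q_n=\|\Pi\varepsilon\|_2^2=\max_{w}\sum_{t=1}^n\big(2\varepsilon_t\,w\cdot x_t-(w\cdot x_t)^2\big).\tag{2}$$
If the responses are $w^*\cdot x_t+\varepsilon_t$, any least squares solution $\hat w$ satisfies $(\hat w-w^*)^\top V_n(\hat w-w^*)=Q_n$. A bound on $Q_n$ is therefore a confidence ellipsoid.

Throughout, $n\ge2$, $\delta\in(0,1)$ and
$$L=\lceil\log_2(8dn/\delta)\rceil .$$
All constants denoted by $C$ or hidden in $O(\cdot)$ are absolute.

**Remark 1.** The usual route to bounds on $Q_n$ is the elliptical potential $\sum_tx_t^\top V_t^\dagger x_t$, which is not polylogarithmic for reversible chains. Consider a simple random walk on a long path, with $\psi(v)=n^v$. Each new maximum contributes at least $1/2$, and the expected number of new maxima is of order $\sqrt n$.

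## III. Eigenvalue-Free Bounds & Policy Evaluation

### A. Reversible Designs

**Theorem 1.** *For every stationary reversible chain, every feature map and every noise sequence satisfying (1), with probability at least $1-\delta$,*
$$Q_n\le\sigma^2L^{Cd^2}.$$

*Proof.* The full argument is in Appendix B. It has four steps.

1) It suffices to approximate every linear function that is bounded on the trajectory by one of a small number of adapted predictors (Proposition 1).

2) Only a few time blocks have features that are dominated neither by the earlier features nor by the later ones (Propositions 2–4).

3) We regress the last coordinate on the others, and attach to each state a list of likely regression vectors. The trajectory splits into a few blocks. Apart from single steps, each block has a negligible residual or is fitted by a vector known at its start (Propositions 5 and 6).

4) On each block, subtracting a multiple of the residual removes one coordinate. Repeating this $d$ times leaves only one-parameter problems. ∎

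### B. Non-Reversible Designs

**Theorem 2.** *(a) For every stationary chain with mixing time $\tau$, every feature map and every noise sequence satisfying (1), we have $Q_n\le C\sigma^2\tau d^2L^3$ with probability at least $1-\delta$.*

*(b) Let $1\le k\le n/2$ be an integer. There are a stationary finite chain with mixing time at most $10k$, features in $\mathbb R^2$, and a noise $\varepsilon_t=\varepsilon(X_t,X_{t+1})\in\{-1,0,1\}$ satisfying (1) with $\sigma=1$, such that $\mathbb P(Q_n\ge3k/4)\ge1/12$.*

Part (b) is proved in Appendix A and part (a) in Appendix D. Taking $k=\lfloor n/2\rfloor$ shows that Theorem 1 fails without reversibility.

**Remark 2.** If $X_1$ has density at most $\kappa$ with respect to $\pi$, Theorem 1 holds with $\delta/\kappa$ in place of $\delta$ in the definition of $L$. Indeed, the law of the chain enters the proof only through the probability of the exceptional event in Proposition 6. Appendix A shows that some condition on the initial law is necessary.

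### C. Extension to LSTD

Let $r$ be a reward function, let $\gamma\in(0,1)$, and let the value function $v=r+\gamma Pv$ satisfy $|v|\le v_{\max}$. We identify $v$ with the vector $(v(X_t))_{t\le n}$ and write $\|y\|_n=\|y\|_2/\sqrt n$. Define $(\hat Ty)_t=r(X_t)+\gamma y_{t+1}$, with $y_{n+1}=0$. The pathwise LSTD estimate $\hat v$ of [1] is the fixed point of the contraction $\Pi\hat T$.

**Corollary 1.** *For a stationary reversible chain, with probability at least $1-\delta$,*
$$\|\hat v-v\|_n\le\frac{\|v-\Pi v\|_n}{\sqrt{1-\gamma^2}}+\frac{\gamma v_{\max}}{1-\gamma}\cdot\frac{1+L^{Cd^2/2}}{\sqrt n}.$$

This is the bound of [1] with a polylogarithmic factor in place of $B\sqrt{d/\nu_n}$. The proof is in Appendix D.

## IV. Discussions & Conclusions

For a stationary Markov design in fixed dimension, the eigenvalue can be removed from the least squares bound. Up to logarithmic factors, the worst-case cost is the mixing time in general, and there is no cost for reversible chains.

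Two limitations remain. The bounds concern the error on the observed trajectory, as does the question in [1]. Also, the exponent in Theorem 1 is quadratic in $d$, so the theorem is informative only when $d$ is fixed or grows very slowly. We do not know whether a bound polynomial in $d$ and $L$ holds for all reversible chains.

## Appendix A: Lower Bounds

**Proof of Theorem 2(b):** The states are an idle state $o$ and the strings $u\in\{\pm1\}^i$ with $0\le i\le k$. From $o$, the chain moves to the empty string with probability $1/n$ and otherwise stays. From a string of length less than $k$, it appends a fair sign. From a string of length $k$, it moves to $o$.

From any state, the chain is at $o$ after $k+1$ steps with probability at least $(1-1/n)^n\ge1/4$. Since $(3/4)^5<1/4$, the mixing time is at most $5(k+1)\le10k$.

Let $\varepsilon_t$ be the appended sign, or zero if no sign is appended. Put $\theta(u)=\sum_lu_l3^{-l}$. Set $\psi(u)=3^{i+1}(1,-\theta(u))$ for strings of length $i<k$, and $\psi=0$ elsewhere.

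Consider the event that $X_1=o$ and that the chain leaves $o$ exactly once during times $1,\dots,n-1$, at a time at most $n-k$. Since $\pi(o)=n/(n+k+1)\ge1/2$, its probability is at least $\frac12\cdot\frac{n-k}{en}>\frac1{12}$.

On this event, let $u^*$ be the completed string and take $w=(\theta(u^*),1)$. At the prefix of length $i<k$,
$$w\cdot\psi=\sum_{l>i}u_l^*3^{i+1-l},$$
which is within $1/2$ of the noise $u^*_{i+1}$. Each of these $k$ times contributes at least $3/4$ to (2), and all other times contribute zero. ∎

**Non-stationary starts:** Take $k=n$ and remove $o$. Let each nonempty string move to its parent with probability $1/n$, or with probability one if it has length $n$. Otherwise a fair sign is appended. This is a nearest-neighbor chain on a tree, so it is reversible. Started at the empty string, it descends for $n$ steps with probability at least $1/e$, and then $Q_n\ge3n/4$.

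## Appendix B: Proof of Theorem 1

We take $\sigma=1$ and put $\alpha=2^{-2L}$. We first state six propositions, which are proved in Appendix C.

**Covers.** A *predictor* is a sequence $(p_t)_{t\le n}$ in which $p_t$ is a measurable real function of $X_1,\dots,X_t$. A finite set $\mathcal G$ of predictors is a *cover* if the following holds outside an event of probability at most $\delta/2$: for every $w$ with $\max_t|w\cdot x_t|\le2^L$, some $p\in\mathcal G$ satisfies $\max_t|p_t-w\cdot x_t|\le d\alpha$.

**Proposition 1.** *For any chain and any cover $\mathcal G$, we have $Q_n\le2\ln(4|\mathcal G|/\delta)+1$ with probability at least $1-\delta$.*

**Hulls and residuals.** Intervals are sets of integers, and $[a,b]$ has length $b-a$. If $J=[a,b]\subseteq I=[a',b']$, the *past* of $J$ in $I$ is $[a',a]$ and its *future* is $[b,b']$. A *dyadic* interval has the form $[i2^h,(i+1)2^h]$ with $h\ge0$.

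Let $x_t^{(j)}$ denote the first $j$ coordinates of $x_t$, and let $x_{t,j}$ be the $j$th coordinate. For a nonempty finite set of times $J$ and $\phi\in\mathbb R^{j-1}$, define
$$H_j(J)=\operatorname{conv}\{\pm x_t^{(j)}:t\in J\},$$
$$r_j(\phi,J)=\max_{t\in J}|x_{t,j}-\phi\cdot x_t^{(j-1)}|,\qquad g_j(J)=\min_\phi r_j(\phi,J).$$
Let $\phi_j(J)$ be the minimizer of least Euclidean norm. These objects are semialgebraic in the features, hence measurable, and they do not depend on the order of the times. Both $H_j$ and $g_j$ are nondecreasing in $J$.

We say that $W$ is *$j$-dominated* by $J$ if $H_j(W)\subseteq3^jH_j(J)$. For $j=0$ this always holds.

**Proposition 2.** *Let $1\le j\le d$, and let $W$ be $(j-1)$-dominated by $J'$.*

*(a) If $W\cup J'\subseteq J$, $J'\subseteq J''$ and $g_j(J)\le g_j(J'')$, then $W$ is $j$-dominated by $J''$.*

*(b) $r_j(\phi_j(J'),W)\le3^jg_j(W\cup J')$.*

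**Words and cuts.** From now on the chain is reversible. For a bounded measurable function $F\ge0$ of a path with $k$ steps, define an operator on $L^2(\pi)$ by
$$(T_Ff)(v)=\mathbb E_v[F(X_0,\dots,X_k)f(X_k)].$$
For a set of paths $E$, we write $T_E$ for the operator of its indicator, and we call $\|E\|=\|T_E\|$ the *norm* of $E$. We write $T\le T'$ if $Tf\le T'f$ for all $f\ge0$. All our operators preserve positivity, so this implies $\|T\|\le\|T'\|$. We use three elementary facts.

- Concatenating sets of paths multiplies their operators, by the Markov property. Reversing a set gives the adjoint operator, by reversibility.
- We have $\mathbb P(E)\le\|E\|\le\sup_v\mathbb P_v(E)^{1/2}$, by Cauchy–Schwarz and stationarity.
- The norm is subadditive. It does not increase when $E$ is viewed as a condition on a segment of a longer path.

Fix a block length $m\ge1$. A *word* $W_1\cdots W_K$ is a path of $Km$ steps, divided into $K$ blocks of $m$ steps each. Consecutive blocks share an endpoint. A *family* is a measurable set of words that contains every prefix $W_1\cdots W_i$, $i\ge1$, of each of its members.

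Let $\mathcal A$ and $\mathcal B$ be families. An index $1\le i<K$ is an *$(\mathcal A,\mathcal B)$-cut* of a word if the reversal of $W_1\cdots W_i$ lies in $\mathcal A$ and $W_{i+1}\cdots W_K$ lies in $\mathcal B$.

Let $\mathcal A_\ell$ be the set of members of $\mathcal A$ with $\ell$ blocks, and put $T_{\mathcal A}(k)=\sum_{\ell=1}^kT_{\mathcal A_\ell}$. We call $\mathcal A$ *$c$-thin* if $\|T_{\mathcal A}(k)\|^2\le ck$ for all $k\le n$.

**Proposition 3.** *(a) Suppose that, for each $K\le2n$, the words of $K$ blocks with more than $N$ cuts of type $(\mathcal A,\mathcal A)$ form a set of norm at most $2^{-L}$. Then $\mathcal A$ is $(2N+2)$-thin.*

*(b) Let $c,s\ge1$ be integers, let $\mathcal A$ and $\mathcal B$ be $c$-thin, and let $K\le n$. The words of $K$ blocks with at least $6cLs$ cuts of type $(\mathcal A,\mathcal B)$ form a set of norm at most $n^22^{-s}$.*

**Proposition 4.** *There is an integer $N=L^{O(d)}$ with the following property for all $m$, all $j\le d$ and all $K\le2n$. Outside a set of norm at most $2^{-2L}$, a word of $K$ blocks has at most $N$ indices $i$ for which $W_i\cup W_{i+1}$ is $j$-dominated neither by its past nor by its future in the word.*

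**Lists.** Define $\beta_d=2^L$ and, for $j=d,\dots,1$,
$$\Gamma_j=2\beta_j/\alpha,\qquad\rho_j=2\cdot3^d\,\Gamma_j,\qquad\beta_{j-1}=(1+\rho_j)\beta_j .$$
Since $\log\beta_{j-1}\le2\log\beta_j+O(L+d)$, the logarithms of all these numbers are $L^{O(d)}$.

At level $j$, a vector $\phi$ *fits* $J$ if $r_j(\phi,J)<\rho_jg_j(J)$. For each $j$, $m$ and state $v$, we build a list $\Phi_{j,m}(v)$ greedily from a fixed enumeration of $\mathbb Q^{j-1}$. While some rational $\phi$ satisfies
$$\mathbb P_v\big(\phi\text{ fits }[0,m]\text{ and no listed vector does}\big)>2^{-6L},$$
we append the first such $\phi$. The list is measurable in $v$ and has at most $2^{6L}$ entries.

A block $[a,a+m]$ is *foreseen* if a vector in $\Phi_{j,m}(X_a)$ fits it. By construction,
$$\mathbb P_v\big(\phi\text{ fits }[0,m]\text{ and }[0,m]\text{ is not foreseen}\big)\le2^{-6L}\tag{3}$$
for every rational $\phi$. Fitting is an open condition on $\phi$, so Fatou's lemma extends (3) to every real $\phi$.

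For $\lambda>0$, we define two families.

- $\mathcal N_j$ consists of the words whose first block is not $(j-1)$-dominated by its future in the word.
- $\mathcal U_{j,\lambda}$ consists of the words with $g_j(W_1\cup\dots\cup W_K)\le\lambda$ whose first block is not foreseen and satisf 
  $g_j(W_1)\ge\lambda/\Gamma_j$.

**Proposition 5.** *For all $m$, $1\le j\le d$ and $\lambda>0$, both families are $(2N+6)$-thin.*

**Proposition 6.** *There is $M=L^{O(d)}$ such that the following holds with probability at least $1-\delta/2$. For every $1\le j\le d$, every dyadic $I\subseteq[1,n]$ splits into at most $M$ dyadic intervals, overlapping only at endpoints. Each of these intervals $J=[a,b]$ satisfies at least one of the following:*

*(i) $b=a+1$;*

*(ii) $g_j(J)\le2g_j(I)/\Gamma_j$;*

*(iii) $J$ is fitted by a vector in $\Phi_{j,b-a}(X_a)$ or by $\phi_j(\text{past of }J\text{ in }I)$.*

**Proof of Theorem 1:** We construct a cover. Let $\mathcal Q$ be the set of multiples of $\alpha^2/\beta_0$ in $[-\beta_0,\beta_0]$. There are two kinds of *elementary predictors*.

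A predictor of the first kind equals some $q\in\mathcal Q$ at a single time and is zero elsewhere.

A predictor of the second kind is indexed by a level $j$, dyadic intervals $J=[a,b]\subseteq I\subseteq[1,n]$, an integer $0\le i\le2^{6L}$, a time $t_0\in(a,b]$ and a value $q\in\mathcal Q$. If $i=0$, let $\phi=\phi_j(\text{past of }J\text{ in }I)$. Otherwise, let $\phi$ be the $i$th entry of $\Phi_{j,b-a}(X_a)$. Define
$$h_t=x_{t,j}-\phi\cdot x_t^{(j-1)},\qquad p_t=\mathbf 1\{t_0\le t\le b\}\,q\,h_t/h_{t_0}.\tag{4}$$
We set $p=0$ if the entry does not exist or if $h_{t_0}=0$. This is a predictor because $\phi$ is determined at time $a$. The logarithm of the number of elementary predictors is $L^{O(d)}$.

Work on the event of Proposition 6, and let $\max_t|w\cdot x_t|\le2^L$. A *task* is a triple $(j,I,u)$, where $I$ is dyadic, $u\in\mathbb R^j$, and $|u\cdot x_t^{(j)}|\le\beta_j$ on $I$. Its goal is to approximate $u\cdot x_t^{(j)}$ at all times of $I$ except the left endpoint.

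We split $[1,n]$ into at most $2L$ dyadic intervals $I$ and start with the tasks $(d,I,w)$. Time $1$ is handled by a predictor of the first kind. A task with $j=0$ requires nothing.

For a task with $j\ge1$, the definition of $g_j$ gives $|u_j|g_j(I)\le\beta_j$. We split $I$ by Proposition 6 and treat each piece $J=[a,b]$ as follows.

*Case (i).* A predictor of the first kind approximates the value at time $b$ to within $\alpha$. This piece is finished.

*Case (ii).* Define $h_t$ as in (4) with $\phi=\phi_j(J)$. Then $|u_jh_t|\le2\beta_j/\Gamma_j=\alpha$ on $J$, and we approximate $u_jh_t$ by zero.

*Case (iii).* Define $h_t$ using the fitting vector $\phi$. Then $|u_jh_t|\le\rho_j\beta_j\le\beta_0$ on $J$. If $|u_jh_t|\le\alpha$ throughout $(a,b]$, we approximate it by zero. Otherwise, let $t_0$ be the first time in $(a,b]$ with $|u_jh_{t_0}|>\alpha$, and choose $q\in\mathcal Q$ within $\alpha^2/\beta_0$ of $u_jh_{t_0}$. The predictor (4) has error at most $\alpha$ before $t_0$. From $t_0$ onward,
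$$|p_t-u_jh_t|=|q-u_jh_{t_0}|\,\frac{|u_jh_t|}{|u_jh_{t_0}|}\le\frac{\alpha^2}{\beta_0}\cdot\frac{\beta_0}{\alpha}=\alpha .$$

In cases (ii) and (iii), the remainder $u\cdot x_t^{(j)}-u_jh_t$ equals $u'\cdot x_t^{(j-1)}$ for some $u'$. It is bounded on $J$ by $(1+\rho_j)\beta_j=\beta_{j-1}$. We therefore continue with the task $(j-1,J,u')$.

Each time incurs an error of at most $\alpha$ per level, so the total error is at most $d\alpha$. The number of elementary predictors used is at most $1+2LdM^d=L^{O(d^2)}$. Hence the set $\mathcal G$ of all sums of at most this many elementary predictors is a cover, with $\ln|\mathcal G|=L^{O(d^2)}$. Proposition 1 completes the proof. ∎

## Appendix C: Proofs of the Propositions

**Proof of Proposition 1:** By (1), $\exp(\sum_t(\varepsilon_tp_t-p_t^2/2))$ has mean at most one for each predictor $p$. So, except with probability $\delta/4$,
$$\sum_t(2\varepsilon_tp_t-p_t^2)\le2\ln(4|\mathcal G|/\delta)\qquad\text{for all }p\in\mathcal G.$$
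Also $\mathbb E\|\varepsilon\|_2^2\le n$, so $\|\varepsilon\|_2\le2^L$ except with probability $\delta/4$. In that case $f=\Pi\varepsilon$ satisfies $\|f\|_\infty\le2^L$. On the event in the definition of a cover, some $p\in\mathcal G$ is then within $d\alpha$ of $f$. Therefore,
$$Q_n-\sum_t(2\varepsilon_tp_t-p_t^2)=\sum_t(f_t-p_t)(2\varepsilon_t-f_t-p_t)\le5nd\alpha2^L\le1.\qquad∎$$

**Proof of Proposition 2:** Let $e_j$ be the last unit vector of $\mathbb R^j$. Linear programming duality gives
$$g_j(J)=\max\Big\{\sum_{t\in J}c_tx_{t,j}:\ \|c\|_1\le1,\ \sum_{t\in J}c_tx_t^{(j-1)}=0\Big\}=\max\{s:se_j\in H_j(J)\}.$$

(a) Let $x\in H_j(W)$. There is $x'\in3^{j-1}H_j(J')$ with the same first $j-1$ coordinates. Then $x-x'$ is a multiple of $e_j$ that lies in $(1+3^{j-1})H_j(J)$. Since $g_j(J)\le g_j(J'')$, it also lies in $(1+3^{j-1})H_j(J'')$. Thus $x\in(1+2\cdot3^{j-1})H_j(J'')\subseteq3^jH_j(J'')$.

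(b) Put $\lambda=g_j(W\cup J')$, $\phi^*=\phi_j(W\cup J')$ and $\phi=\phi_j(J')$. Both vectors have residuals at most $\lambda$ on $J'$. Hence $|(\phi-\phi^*)\cdot x_t^{(j-1)}|$ is at most $2\lambda$ on $J'$, and by domination it is at most $2\cdot3^{j-1}\lambda$ on $W$. Adding $r_j(\phi^*,W)\le\lambda$ proves the claim. ∎

**Proof of Proposition 3:** (a) Let $Z_K$ count the $(\mathcal A,\mathcal A)$-cuts of a word of $K$ blocks. For $k\le n$, expanding the product gives
$$T_{\mathcal A}(k)^*T_{\mathcal A}(k)\le\sum_{K=2}^{2k}T_{Z_K}.$$
Each term has norm at most $N+K2^{-L}\le N+1$, which proves the claim.

(b) Let $E_\ell$ be the set of words in $\mathcal B_\ell$ whose reversal lies in $\mathcal A$, and put $T_1=\sum_{\ell=1}^nT_{E_\ell}$. Families are closed under prefixes. Hence $T_{E_\ell}\le T_{\mathcal B_a}T_{\mathcal A_{\ell-a}}^*$ for each of the $\ell-1$ values $1\le a<\ell$. Averaging over $a$, and writing $k'=\min(2k,n)$, we obtain
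$$\sum_{k<\ell\le k'}T_{E_\ell}\le\frac1k\,T_{\mathcal B}(k')\,T_{\mathcal A}(k')^* .$$
The right side has norm at most $2c$. Summing over $k=1,2,4,\dots$ below $n$ gives $\|T_1\|\le1+2cL\le3cL$.

Let $Z$ count the $(\mathcal A,\mathcal B)$-cuts of a word of $K$ blocks. The subword between any two cuts belongs to some $E_\ell$. Summing over increasing $s$-tuples of cuts therefore gives
$$T_{\binom Zs}\le T_0T_1^{s-1}T_0,\qquad T_0=\sum_{\ell=1}^nP^{m\ell},\qquad\|T_0\|\le n .$$
If $Z\ge6cLs$, then $\binom Zs\ge(6cL)^s$. The norm of this event is thus at most $n^2(3cL)^{s-1}/(6cL)^s\le n^22^{-s}$. ∎

We will use the following count twice. Consider a set of nodes in a binary tree of height at most $L$ that is closed under taking parents. Suppose that $b$ of its members have both children in the set. Then it has at most $b+1$ leaves, and its size is at most
$$(b+1)(L+1).\tag{5}$$

**Proof of Proposition 4:** *Step 1: records.* Let $\mathcal R_j$ be the family of words whose first block has a strictly larger value of $g_j$ than every later block. Suppose that $i$ and $i'\ge i+2$ were both $(\mathcal R_j,\mathcal R_j)$-cuts. The first would give $g_j(W_{i+1})>g_j(W_{i'})$, and the second would give the opposite inequality. So there are at most two such cuts. By Proposition 3(a), $\mathcal R_j$ is $6$-thin for every block length.

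Consider a word with $2^h\le n$ blocks. Repeated halving, down to single blocks, gives a binary tree with fewer than $2n$ nodes. For nodes $J\subseteq I$, call $J$ a *$(j,k)$-record in $I$* if
$$g_j(J)>g_j(\text{past of }J\text{ in }I)\quad\text{and}\quad g_k(J)>g_k(\text{future of }J\text{ in }I).$$
By monotonicity, the records in $I$ are closed under taking parents within $I$. Suppose that both halves of a node are records. Then their common endpoint is an $(\mathcal R_j,\mathcal R_k)$-cut of $I$, when $I$ is read in blocks as long as those halves.

Apply Proposition 3(b) with $c=6$ and $s=7L$ to every node $I$, every block length in the tree, and every pair $(j,k)$. The exceptional sets have total norm at most $2nLd^2n^22^{-7L}\le2^{-3L}$. Outside them, (5) shows that each node contains at most
$$D=(252L^3+1)(L+1)$$
records of each type.

*Step 2: induction on the coordinates.* Work outside the exceptional sets. Call a block *$(j,k)$-free in $I$* if it is neither $j$-dominated by its past in $I$ nor $k$-dominated by its future in $I$. Such a block remains free in every smaller node containing it. Let $N_{j,k}$ be the maximum, over nodes $I$, of the number of $(j,k)$-free blocks in $I$. Then $N_{0,k}=N_{j,0}=0$.

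Let $j,k\ge1$ and put $a=N_{j-1,k}+N_{j,k-1}$. For a block $W$ that is $(j,k)$-free in $I$, let $J$ be the smallest node with $W\subseteq J\subseteq I$ in which $W$ is both $(j-1)$-dominated by its past and $(k-1)$-dominated by its future.

If no such node exists, then $W$ is $(j-1,k)$-free or $(j,k-1)$-free in $I$. At most $a$ blocks are of this kind.

Otherwise, apply Proposition 2(a), with $J'$ the past of $W$ in $J$ and $J''$ its past in $I$. Since $W$ is not $j$-dominated by $J''$, we get
$$g_j(J)>g_j(J'')\ge g_j(\text{past of }J\text{ in }I).$$
The same argument applies to the future, so $J$ is a $(j,k)$-record in $I$. By minimality of $J$, either $W=J$, or $W$ is $(j-1,k)$-free or $(j,k-1)$-free in a child of $J$. Each record therefore accounts for at most $1+2a$ blocks.

It follows that $N_{j,k}+1\le1+a+D(1+2a)\le3D(1+a)$. Induction on $j+k$ gives $N_{j,k}+1\le(6D)^{j+k}$.

*Step 3: pairs of blocks.* Take a word of $K\le2n$ blocks. The pairs $W_i\cup W_{i+1}$ with $i$ of a fixed parity form a word with at most $n$ blocks of length $2m$. Split it into at most $L$ words whose numbers of blocks are powers of two. A pair that is $(j,j)$-free in the whole word is $(j,j)$-free in its part. So we may take $N=2L(6D)^{2d}$, and the exceptional set has norm at most $2L\cdot2^{-3L}\le2^{-2L}$. ∎

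**Proof of Proposition 5:** At an $(\mathcal N_j,\mathcal N_j)$-cut $i$, the pair $W_i\cup W_{i+1}$ is $(j-1)$-dominated neither by its past nor by its future. Propositions 4 and 3(a) give the claim for $\mathcal N_j$.

Now let $i$ be a $(\mathcal U_{j,\lambda},\mathcal U_{j,\lambda})$-cut of a word of $K\le2n$ blocks. Write $I^-=W_1\cup\dots\cup W_i$ and $I^+=W_{i+1}\cup\dots\cup W_K$. Then $g_j(I^\pm)\le\lambda$, and one of three cases occurs.

*Case I: $g_j(I^-\cup W_{i+1})>\lambda$ or $g_j(W_i\cup I^+)>\lambda$.* By monotonicity of $g_j$, each alternative holds for at most one cut.

*Case II: $W_{i+1}$ is not $(j-1)$-dominated by $I^-$, and $W_i$ is not $(j-1)$-dominated by $I^+$.* Then $i$ is one of the indices counted in Proposition 4, at level $j-1$.

*Case III: neither of the above.* Suppose first that $W_{i+1}$ is $(j-1)$-dominated by $I^-$. By Proposition 2(b),
$$r_j(\phi_j(I^-),W_{i+1})\le3^j\lambda\le3^j\Gamma_j\,g_j(W_{i+1})<\rho_j\,g_j(W_{i+1}).\tag{6}$$
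So $\phi_j(I^-)$ fits $W_{i+1}$, although this block is not foreseen. The vector $\phi_j(I^-)$ is determined when the block begins. By the Markov property and (3), this event has probability at most $2^{-6L}$ from every initial state, so its norm is at most $2^{-3L}$. If instead $W_i$ is dominated by $I^+$, the same event occurs for the reversed word at index $K-i$, and the same norm bound holds.

Hence there are at most $N+2$ cuts outside a set of norm at most $2^{-2L}+2K2^{-3L}\le2^{-L}$. Proposition 3(a) finishes the proof. ∎

**Proof of Proposition 6:** Put
$$c=2N+6,\qquad s=7L+\lceil\log_2(1+\log_2\Gamma_1)\rceil,\qquad z=6cLs=L^{O(d)}.$$
Fix $j$, a dyadic $I\subseteq[1,n]$, and a block length $m$ that divides the length of $I$. We bound the number of $(\mathcal N_j,\mathcal U_{j,\lambda})$-cuts of $I$ simultaneously for all $\lambda\in\{2^i:i\in\mathbb Z\}$. Let
$$f_\lambda(v)=\mathbb P_v\big(\lambda/\Gamma_j\le g_j([0,m])\le\lambda\big).$$
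Then $\sum_\lambda\|f_\lambda\|_{L^2(\pi)}^2\le\sum_\lambda\int f_\lambda\,d\pi\le1+\log_2\Gamma_1$.

Suppose that there are at least $z+3$ cuts for some $\lambda$. The blocks immediately after the first cut and after the last cut both have $g_j\in[\lambda/\Gamma_j,\lambda]$. The subword strictly between these two blocks still has at least $z$ cuts, because families are closed under prefixes. Call this last event $E_\lambda$.

For fixed positions of the two blocks, the Markov property and reversibility show that these three conditions hold together with probability $\langle f_\lambda,T_{E_\lambda}f_\lambda\rangle$. By Propositions 5 and 3(b), this is at most $n^22^{-s}\|f_\lambda\|^2_{L^2(\pi)}$.

We sum over $\lambda$, over at most $n^2$ pairs of positions, and over at most $2ndL$ triples $(j,I,m)$. The total is at most
$$2n^5dL(1+\log_2\Gamma_1)2^{-s}\le2^{-L}\le\delta/2 .$$
Assume from now on that all these numbers of cuts are at most $z+2$.

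If $g_j(I)=0$, then $I$ itself satisfies (ii). Otherwise, let $\lambda$ be the power of two in $[g_j(I),2g_j(I))$. Call a dyadic $J\subseteq I$ *bad* if $g_j(J)\ge\lambda/\Gamma_j$, $J$ is not foreseen, and $J$ is not $(j-1)$-dominated by its past in $I$. An interval that is not bad satisfies (ii) or (iii); in the dominated case this follows as in (6).

Starting from $I$, halve every bad interval of length greater than one. Each resulting piece satisfies (i), (ii) or (iii).

The bad intervals met in this process form a set $\mathcal T$ that is closed under taking parents. If both halves of a member are bad, their common endpoint is an $(\mathcal N_j,\mathcal U_{j,\lambda})$-cut of $I$, read in blocks as long as those halves. By (5), $|\mathcal T|\le(L(z+2)+1)(L+1)$. The number of pieces is at most $2|\mathcal T|+1=L^{O(d)}$. ∎

## Appendix D: Remaining Proofs

**Proof of Theorem 2(a):** We take $\sigma=1$. The *basis* of a finite set of vectors is a subset that is a basis of their span and has maximal volume, with ties broken lexicographically. By Cramer's rule, every vector in the set is a combination of the basis with coefficients in $[-1,1]$. Removing a vector outside the basis does not change the basis.

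For an i.i.d. sequence $\xi_1,\dots,\xi_\ell$ with $\ell\le n$, let $Z$ count the times $t$ at which the basis of $\{\xi_1,\dots,\xi_t\}$ changes. Condition on the multiset of the first $t$ vectors and on all later vectors. This determines all later changes, and by exchangeability a change at time $t$ has conditional probability at most $d/t$. Hence
$$\mathbb E\,2^Z\le\prod_{t\le n}(1+d/t)\le(en)^d\le2^{dL},$$
and so $\mathbb P(Z>2dL)\le2^{-L}$.

Split the times into residue classes modulo $k=\min(n,L\tau)$. After $L\tau$ steps, the chain is within $2^{-L}$ of $\pi$ in total variation from any state. So the states in a class of size $\ell$ are within $\ell2^{-L}$ of an i.i.d. sample. With probability at least $1-2n2^{-L}\ge1-\delta/2$, every class therefore has at most $2dL$ changes of basis.

Index a predictor by $k$ arrays, one for each class, each with $2dL\times d$ entries from $\alpha\mathbb Z\cap[-2^L,2^L]$. From the $i$th change in a class until the next, the predictor assigns the $i$th row of that array to the current basis vectors, in lexicographic order, and extends linearly. It outputs zero if no row applies. Rounding the values of $w$ on the successive bases gives error at most $d\alpha$. These predictors form a cover with $\ln|\mathcal G|=O(kd^2L^2)$, and Proposition 1 applies. ∎

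**Proof of Corollary 1:** We follow the reduction in [1]. The noise $\varepsilon_t=r(X_t)+\gamma v(X_{t+1})-v(X_t)$ satisfies (1) with $\sigma=\gamma v_{\max}$, by Hoeffding's lemma. It differs from $\hat Tv-v$ only in the last coordinate, by at most $\gamma v_{\max}$.

Put $e=\|\hat v-v\|_n$, $a=\|v-\Pi v\|_n$ and $b=(\sqrt{Q_n}+\gamma v_{\max})/\sqrt n$. Since $\Pi\hat T$ is a $\gamma$-contraction, $\|\hat v-\Pi v\|_n\le\gamma e+b$. Pythagoras' theorem then gives $e-\sqrt{a^2+\gamma^2e^2}\le b$.

As a function of $e$, the left side vanishes at $a/\sqrt{1-\gamma^2}$ and has slope at least $1-\gamma$. Thus $e\le a/\sqrt{1-\gamma^2}+b/(1-\gamma)$, and Theorem 1 bounds $b$. ∎
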